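\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Sample Complexity of Matrix versus Vector Stochastic Mirror Descent: The Gap Is Quadratic}
\author{Claude}
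\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Mirror Descent (SMD) with a spectral mirror exploits matrix structure that a coordinatewise mirror ignores. We determine how many samples this is worth when both methods may choose their features. Consider Gaussian measurements, constant accuracy and an arbitrary class of targets. We prove that if any spectral mirror on any $N\times N$ linear features learns the class from $m$ samples, then the limit of vector SMD on $\mathrm{poly}(N)$ features learns it from $O(m^2\log^3N)$ samples. The square cannot be improved. Matrix SMD learns rank-one $n\times n$ matrices from $O(n\log n)$ samples, while every coordinatewise mirror on every dictionary of $N$ features needs $\Omega(n^2/\log^3(nN))$. Both results rest on a converse to norm-based generalization bounds. This converse also shows that, after a change of features, the Schatten-$p$ mirror with $p$ near $1$ matches every other spectral mirror up to logarithms. For one-pass SMD with a stable step size, we obtain analogous results for all input distributions and nonlinear features, including matrix completion.
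\end{abstract}

\begin{IEEEkeywords}
Stochastic Mirror Descent, Implicit Bias, Sample Complexity, Schatten Norms, Matrix Sensing, Matrix Completion
\end{IEEEkeywords}

\section{Introduction}

An overparameterized model fits its training data in many ways, and the optimizer decides which fit is returned. For stochastic mirror descent (SMD) on a linear model, this decision is understood. The method takes gradient steps on $\nabla\psi(W)$ for a convex mirror $\psi$. Started at the minimizer of $\psi$, it converges to the interpolator on which $\psi$ is smallest \cite{gunasekar,azizan}. The mirror is thus a statistical design choice, and can be judged by the number of samples it needs.

Akhtiamov, Ghane, Pooladzandi and Hassibi \cite{source} develop this theory for matrix parameters and apply it to mirrors that depend on singular values. Their motivation is that flattening a matrix into a vector may discard useful geometry, and their experiments use the Schatten-$p$ mirror with $p=1.05$. Their theorem leaves open how much is discarded, and whether another spectral mirror would do better. A fair comparison must let the vector method choose its features. With exponentially many it can imitate the nuclear norm, by taking the $\ell_1$ norm over a net of rank-one matrices. The issue is what polynomially many features can do.

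We settle both questions up to logarithmic factors. Whatever a matrix mirror learns from $m$ samples, a vector mirror learns from about $m^2$ (Theorem~\ref{thm:square}). Low-rank matrices attain this gap against all vector mirrors and all dictionaries of polynomial size (Theorem~\ref{thm:lowrank}). Among spectral mirrors, the Schatten-$p$ mirror with $p$ near $1$ is universal (Theorem~\ref{thm:converse}). The main difficulty is that we assume only that some run of SMD succeeds, and not that a particular generalization bound explains its success. Theorem~\ref{thm:converse} shows that a nuclear norm bound, in suitably chosen features, always does.

Upper bounds for spectral methods on low-rank matrices are well known \cite{candesplan,wu,hazan}. Lower bounds that allow arbitrary features are known for the quadratic mirror, that is, for kernel methods \cite{warmuth,kamath}. They use the fact that the predictor lies in a linear span fixed by the inputs, which fails for other mirrors. For sparse regression there are lower bounds against separable penalties in fixed coordinates \cite{zhang} and against the preconditioned Lasso \cite{kelner}. The universality theorem of \cite{srebro} constructs a good mirror for each online problem, without restricting its symmetry. Gordon and Lewis \cite{gordonlewis} separated Schatten classes from spaces with unconditional bases, and Li et al.\ \cite{li} separated them from symmetric norms in the statistical query model, using rank-one sign matrices as we do. The closest relative of our quadratic law is in quantum information. There the ``pretty good measurement'' replaces a quantum message by a classical one at the price of squaring the advantage \cite{barnum,konig,boddu}, and Lemma~\ref{lm:packing} adapts this idea. We are not aware of an earlier general comparison between the sample complexities of spectral and coordinatewise mirrors.

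\section{Notation and Problem Formulation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten-$p$ norm and $\|\cdot\|_F$ for the Frobenius norm. The norm of a Hilbert space is $|\cdot|$ and its closed unit ball is $\B$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\subsection{The problem}

Inputs $x$ are drawn independently from a distribution $\mu$ and labelled by $y=f(x)$. The target $f$ belongs to a nonempty subset $K$ of the unit sphere of $\cH=L^2(\mu)$. The zero predictor therefore has error $1$.

\begin{definition}[Features]
The parameter space $\cW$ consists of the block diagonal matrices $W=\diag(W_b)$ with $W_b\in\R^{d_b\times k_b}$. It has \emph{block size} $\beta$ if $\max(d_b,k_b)\le\beta$ for all $b$, and \emph{size} $N\ge2$ if $\sum_b\max(d_b,k_b)\le N$. A feature map is a square integrable function $\Phi$ with values in $\cW$. It assigns to $W$ the predictor
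$$h_W(x)=\ip{\Phi(x)}{W}.$$
\end{definition}

A single block is the setting of \cite{source}. Block size $\beta=1$ means that the parameter is a vector with at most $N$ coordinates.

\begin{example}[Gaussian Measurements]
Here $\mu$ is the standard normal law on $\R^D$, and targets and feature maps are linear in $x$. We identify linear functions with vectors and take $\cH=\R^D$. Matrix sensing is the case $\R^D=\R^{n\times n}$.
\end{example}

\begin{example}[Matrix Completion]
Here $x=(i,j)$ is uniform on $[n]\times[n]$, and $f(x)$ is an entry of an $n\times n$ matrix. Sign matrices have unit norm in $\cH$.
\end{example}

\subsection{Optimization Framework}

\begin{definition}[Mirrors and Models]
Let $\psi:\cW\to[0,\infty]$ be closed and convex, with $\psi(W)=0$ exactly when $W=0$.
\begin{itemize}
\item It is a \emph{matrix mirror} if it is invariant under $W_b\mapsto U_bW_bV_b$ for all orthogonal $U_b,V_b$.
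\item It is a \emph{vector mirror} if $\beta=1$ and $\psi$ does not increase when coordinates are moved towards zero.
\end{itemize}
A \emph{model} is a pair $(\Phi,\psi)$ with a mirror of either kind. A \emph{Schatten model} of size $N\ge3$ has $\psi=\frac12\|\cdot\|_p^2$ with $p=1+1/\log N$. For $\beta=1$ this is the usual $\ell_p$ mirror.
\end{definition}

Vector mirrors include sums $\sum_i\psi_i(w_i)$ whose terms need not be equal or even. After a translation, they cover every strictly convex separable potential started at any point that predicts zero.

Given a loss $\ell$ and a step size $\eta$, SMD starts from $Y_0=W_0=0$ and iterates
\begin{equation}\label{eq:smd}
Y_t=Y_{t-1}-\eta e_t\Phi(x_t),\qquad Y_t\in\partial\psi(W_t),\qquad e_t=\ell'\big(h_{W_{t-1}}(x_t)-y_t\big).
\end{equation}
Call $W$ \emph{reachable} from a sample $x_1,\dots,x_m$ if $\partial\psi(W)$ meets the span of $\Phi(x_1),\dots,\Phi(x_m)$. Every iterate of SMD on the sample is reachable, whatever the loss, step sizes, batches and number of passes. So are the minimizers of $\psi$-regularized convex losses and, for finite $\psi$, the minimum-$\psi$ interpolators.

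\begin{definition}[Learning from Gaussian Samples]\label{def:learn}
Let $0<\eps<1$. A model \emph{$\eps$-learns} $K$ from $m$ Gaussian samples if for each $f\in K$, on an event of probability at least $1/2$, some reachable $W$ satisfies
$$|h_W-f|\le\eps\qquad\text{and}\qquad\frac1m\sum_{j=1}^mh_W(x_j)^2\le16 .$$
It $\eps$-learns $K$ \emph{by interpolation} if for each $f\in K$, with probability at least $3/4$, the minimum-$\psi$ interpolator $W_*$ exists, is unique and satisfies $|h_{W_*}-f|\le\eps$.
\end{definition}

The first notion lets an oracle tune the algorithm, as long as the training predictions stay bounded. We use it in hypotheses and lower bounds. We use the second in conclusions, and only for Schatten models, where it implies the first. The Schatten mirror is differentiable and strongly convex \cite{ball}, so $W_*$ is the limit of SMD with the square loss and a small step size \cite{azizan,source}.

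\subsection{Mathematical Preliminaries}

\begin{definition}[Normalized Features]
A feature map $\Lambda$ is \emph{normalized} if $\E\Lambda\Lambda^T\preceq I$ and $\E\Lambda^T\Lambda\preceq I$. For $z\in\cH$ we put $\Lambda[z]=\E\,z(x)\Lambda(x)$, and we define
$$\cN(\Lambda)=\{\ip{\Lambda(\cdot)}{W}:\ \|W\|_1\le1\}\subset\cH .$$
\end{definition}

The set $\cN(\Lambda)$ is compact and convex, with support function $z\mapsto\|\Lambda[z]\|$. If $\Lambda=\sum_a\varphi_a\Lambda_a$ for orthonormal functions $\varphi_a$, then $\Lambda[z]=\sum_az_a\Lambda_a$ with $z_a=\ip z{\varphi_a}$. Normalization then reads $\sum_a\Lambda_a\Lambda_a^T\preceq I$ and $\sum_a\Lambda_a^T\Lambda_a\preceq I$. It implies $\|\Lambda[z]\|\le|z|$, and it is preserved by direct sums.

The Ky Fan norm $\|A\|_{(j)}$ is the sum of the $j$ largest singular values of $A$. The Gaussian width of a set $T$ in a Euclidean space is $w(T)=\E\sup_{h\in T}\ip gh$, with $g$ standard normal. Besides Gaussian concentration and the Golden--Thompson inequality, we use four known facts. In them, $X$ is a standard Gaussian matrix with $m$ rows.

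\begin{enumerate}
\item[(F1)] \cite[Thm.~4.1.1]{tropp} For $d\times k$ matrices $A_a$ and independent standard normal or random sign variables $\xi_a$,
$$\E\Big\|\sum_a\xi_aA_a\Big\|\le\sqrt{2\log(d+k)}\,\max\Big\{\Big\|\sum_aA_aA_a^T\Big\|,\Big\|\sum_aA_a^TA_a\Big\|\Big\}^{1/2}.$$
\item[(F2)] (Gordon's inequality, in the form of \cite{toh}.) For compact $T$ and independent standard normal vectors $g,g'$,
$$\PP\Big(\min_{|\alpha|=1}\max_{h\in T}\ip\alpha{Xh}<t\Big)\le2\,\PP\Big(\min_{|\alpha|=1}\max_{h\in T}\big\{\ip gh+|h|\ip{g'}\alpha\big\}\le t\Big).$$
\item[(F3)] For bounded $S=-S$, we have $\E\sup_{u\in S}\big||Xu|-\sqrt m|u|\big|\le Cw(S)$ \cite[Thm.~9.1.1]{vershynin}. If $X$ has $k\ge m$ columns, its $m$-th singular value is at least $\sqrt k-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ \cite{davidson}.
\item[(F4)] If $\|V\|_{(j)}\le\|S\|_{(j)}$ for all $j$, then $V$ is a convex combination of matrices $USU'$ with $U,U'$ orthogonal \cite[Ch.~II]{bhatia}.
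\end{enumerate}

\section{Main Results and Applications}

Our first result bounds what any matrix mirror can gain, on any class of targets.

\begin{theorem}[The Quadratic Law]\label{thm:square}
Let $\eps\le1/4$. Suppose that a model of size $N$ and block size $\beta$ $\eps$-learns $K$ from $m$ Gaussian samples. Then a vector model with an $\ell_p$ mirror and at most $(N/\eps)^C$ features $C\eps$-learns $K$ by interpolation from at most
\begin{equation}\label{eq:square}
m'=\big\lceil C\,m\,\min\{m,\beta\}\;\eps^{-10}\log^3(N/\eps)\big\rceil
\end{equation}
Gaussian samples.
\end{theorem}

Low-rank matrices show that this bound is tight. For $n\ge2$ and $1\le r\le n$, let $K_r$ be the set of $n\times n$ matrices of rank at most $r$ and unit Frobenius norm.

\begin{theorem}[Low-Rank Matrices]\label{thm:lowrank}
Let $0<\eps<1$ and
$$m_*=n^2\min\Big\{1,\frac r{\min\{\beta,n\}}\Big\}.$$
Every model of size $N$ and block size $\beta$ that $\eps$-learns $K_r$ from $m$ Gaussian samples has
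$$m\ge c_\eps\,m_*/\log^3(nN),$$
where $c_\eps>0$ depends only on $\eps$. Conversely, a Schatten model of block size $\beta$ and size $(n/\eps)^C$ $\eps$-learns $K_r$ by interpolation from at most $Cm_*\eps^{-2}\log(n/\eps)$ samples.
\end{theorem}

\begin{example}
Take $r=1$ and $N=n^{O(1)}$, and ignore logarithms. A vector mirror needs $n^2$ samples even to reach error $0.99$, so no mirror or dictionary improves on plain SGD. One $n\times n$ block needs $n$ samples. Blocks of size $\beta\le n$ need $m=n^2/\beta$ samples, and then $m\min\{m,\beta\}=n^2$. Thus \eqref{eq:square} is attained at every such block size.
\end{example}

For general input distributions we study SMD on a stream of data, and we require that its step size not be too large.

\begin{assumptions}[One Pass]\label{ass:pass}
Each step of \eqref{eq:smd} uses a fresh sample, the conjugate $\psi^*$ is finite, and one of the following holds.
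\begin{enumerate}
\item The loss is $\ell(s)=s^2/2$, and $\psi-\frac\eta2\ip{\Phi(x)}\cdot^2$ is convex for every $x$.
\item The loss satisfies $|\ell'|\le1$, and for all $Y\in\cW$ and $0\le s\le4\eta$,
\begin{equation}\label{eq:stable}
\E\big[\psi^*(Y+s\Phi(x))+\psi^*(Y-s\Phi(x))\big]-2\psi^*(Y)\le s^2/\eta .
\end{equation}
\end{enumerate}
\end{assumptions}

The first case is the step size condition of \cite{source}. It implies \eqref{eq:stable} for each $x$ separately, whereas the second case asks for it only on average. For the quadratic mirror, \eqref{eq:stable} is the familiar condition $\eta\,\E\|\Phi(x)\|_F^2\le1$.

For $0<\eps<1$, a model \emph{$\eps$-learns $K$ in $m$ steps} if Assumptions~\ref{ass:pass} hold and, for each $f\in K$, with probability at least $1/2$ some $t\le m$ has $|h_{W_t}-f|\le\eps$. The next theorem applies to both notions of learning and underlies all the others.

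\begin{theorem}[Converse to Norm-Based Bounds]\label{thm:converse}
Suppose that a model $(\Phi,\psi)$ of size $N$ and block size $\beta$ $\eps$-learns $K$, either from $m$ Gaussian samples or in $m$ steps. For every $\delta\in(0,1]$ there is a normalized $\Lambda$ of block size $\beta$ and size $(N/\delta)^C$, whose entries are linear combinations of those of $\Phi$, such that
\begin{equation}\label{eq:converse}
K\subset(\eps+\delta)\B+R\,\cN(\Lambda),\qquad1\le R\le\frac C\delta\sqrt{\min\{m,N^2\}\log N}.
\end{equation}
In the Gaussian case with $\eps\le1/4$, it follows that a Schatten model of block size $\beta$ and size $(N/\eps)^C$ $C\eps$-learns $K$ by interpolation from at most $Cm\eps^{-4}\log^2(N/\eps)$ samples.
\end{theorem}

\begin{theorem}[Arbitrary Inputs and Features]\label{thm:pass}
Let $\mu$ be any distribution.
\begin{enumerate}
\item Suppose that a model of size $N$ and block size $\beta$ $\eps$-learns $K$ in $m$ steps, with $\eps\le1/4$. Then there are a vector model of size $(N/\eps)^C$ and a step size satisfying Assumptions~\ref{ass:pass} with the absolute loss such that, for $m'$ as in \eqref{eq:square} and every $f\in K$,
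$$\frac1{m'}\sum_{t=0}^{m'-1}\E\,|h_{W_t}(x)-f(x)|\le9\eps .$$
\item In matrix completion, let $K=\{uv^T:u,v\in\{\pm1\}^n\}$ and $0<\eps<1$. A model with one $n\times n$ block $\eps$-learns $K$ in $C\eps^{-4}n\log n$ steps. Every vector model of size $N$ needs at least $c_\eps n^2/\log^3(nN)$ steps.
\end{enumerate}
\end{theorem}

\begin{remark}
Convexity alone does not give the quadratic law. Theorem~\ref{thm:converse} and Lemma~\ref{lm:packing} below imply the following. If $K$ contains more than $N^C$ vectors whose pairwise inner products are at most $\gamma$ in absolute value, then any model of size $N$ that $\frac12$-learns $K$ has $m\ge c/(\gamma\log N)$. For $\lceil e^{\log^2D}\rceil$ random unit vectors in $\R^D$ and $N=D^{O(1)}$, this bound is of order $\sqrt D/\log^2D$. Yet by (F3), minimizing the gauge of $\conv(\pm K)$, a convex function of only $D$ parameters, needs $O(\log^2D)$ samples.
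\end{remark}

\section{Proofs}

\subsection{Learning Forces Small Width}

\begin{lemma}\label{lm:width}
Under the hypothesis of Theorem~\ref{thm:converse}, there is a union $\cC$ of sublevel sets of $\psi$ such that $T=\{h_W:W\in\cC\}\cap2\B$ satisfies
$$K\subset\eps\B+T\qquad\text{and}\qquad w(T)\le20\sqrt m .$$
\end{lemma}

\begin{proof}[Proof for Gaussian samples]
The sublevel sets of $\psi$ are compact, because $\psi$ is closed and convex with a unique minimizer. For $f\in K$ put
$$\tau_f=\min\{\psi(W):|h_W-f|\le\eps\}<\infty,\qquad T_f=\{h_W:\psi(W)\le\tau_f\}\cap2\B .$$
Then $f\in\eps\B+T_f$. Let $X$ have rows $x_1,\dots,x_m$. On the event in Definition~\ref{def:learn}, let $\widehat W$ be the successful point and let $\sum_j\alpha_j\Phi(x_j)\in\partial\psi(\widehat W)$. We have $\alpha\ne0$, since otherwise $\widehat W=0$, which has error $1$. As $\psi(\widehat W)\ge\tau_f$, the subgradient inequality gives
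$$\ip\alpha{Xh}\le\ip\alpha{Xh_{\widehat W}}\le4\sqrt m\,|\alpha|\qquad\text{for all }h\in T_f .$$
By (F2), the variable $\max_{h\in T_f}\ip gh-2|g'|$ is at most $5\sqrt m$ with probability at least $1/4$. It is $\sqrt8$-Lipschitz in $(g,g')$, so its variance is at most $8$. By Chebyshev's inequality its mean is at most $5\sqrt m+6$. Hence $w(T_f)\le13\sqrt m$.

Take $\cC=\bigcup_f\{\psi\le\tau_f\}$. The sets $T_f$ are nested, so every finite subset of $T$ lies in one of them. The bound on the width therefore passes to $T$.
\end{proof}

\begin{proof}[Proof for one pass]
Write $\xi_t=-\eta e_t\Phi(x_t)$, and let $\E_{t-1}$ denote expectation given the past. Put $\sigma_t^2=\E_{t-1}e_t^2$ in the first case of Assumptions~\ref{ass:pass}, and $\sigma_t=1$ in the second. We claim that, for all $Y$,
\begin{equation}\label{eq:sigma}
\E_{t-1}\big[\psi^*(Y+4\xi_t)+\psi^*(Y-4\xi_t)\big]\le2\psi^*(Y)+16\eta\sigma_t^2,\qquad\E\sum_{t\le m}\sigma_t^2\le4m .
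\end{equation}
In the second case this follows from \eqref{eq:stable}, because $\psi^*(Y+s\Phi)+\psi^*(Y-s\Phi)$ is nondecreasing in $|s|$. In the first case, conjugation gives
$$\psi^*(Y+s\Phi(x))\le\psi^*(Y)+s\,h_W(x)+s^2/(2\eta)\qquad\text{whenever }Y\in\partial\psi(W).$$
This proves \eqref{eq:stable} and the first part of \eqref{eq:sigma}. Summed along the run, it also gives $0\le\psi^*(Y_m)\le\frac\eta2\sum_t\big(y_t^2-h_{W_{t-1}}(x_t)^2\big)$. Thus $\sum_te_t^2\le4\sum_ty_t^2$, which proves the second part.

Let $Z_t=\sum_{s\le t}(\xi_s-\E_{s-1}\xi_s)$. Replace $\E_{t-1}\xi_t$ by a conditionally independent copy of $\xi_t$ using Jensen's inequality. Convexity and \eqref{eq:sigma} then yield
$$\E_{t-1}\psi^*(2Z_t)\le\psi^*(2Z_{t-1})+8\eta\sigma_t^2 .$$
The process $\psi^*(2Z_t)$ is a nonnegative submartingale starting at $0$. By the inequalities of Doob and Markov, with probability at least $3/5$,
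$$\max_{t\le m}\psi^*(2Z_t)\le160\eta m\qquad\text{and}\qquad\sum_{t\le m}\sigma_t\le10m .$$
This event meets the event that some $W_t$ has error at most $\eps$. For every $W$, Cauchy--Schwarz gives $\ip{\E_{s-1}\xi_s}W\le\eta\sigma_s|h_W|$. The successful iterate has $|h_{W_t}|\le2$, so
$$\psi(W_t)\le\ip{Y_t}{W_t}\le\tfrac12\psi(W_t)+\tfrac12\psi^*(2Z_t)+20\eta m .$$
Hence $\psi(W_t)\le\tau:=200\eta m$, and $\cC=\{\psi\le\tau\}$ gives $K\subset\eps\B+T$.

To bound the width, let $G$ be the centered Gaussian matrix with the second moments of $\Phi(x)$. Fix $\lambda>0$. For large $k$, applying \eqref{eq:stable} $k$ times gives
$$\E\,\psi^*\Big(\frac\lambda{\sqrt k}\sum_{i\le k}\pm\Phi(x_i)\Big)\le\frac{\lambda^2}{2\eta},$$
with independent random signs. By the central limit theorem and Fatou's lemma, $\E\psi^*(\lambda G)\le\lambda^2/(2\eta)$. Therefore
$$w(T)\le\E\sup_{W\in\cC}\ip GW\le\inf_{\lambda>0}\Big(\frac\tau\lambda+\frac\lambda{2\eta}\Big)=20\sqrt m .\qedhere$$
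\end{proof}

\subsection{From an Arbitrary Mirror to the Nuclear Norm}

Fix $\cC$ and $T$ from Lemma~\ref{lm:width}. The set $\cC$ is convex and contains $0$. The symmetry of $\psi$ enters only through the next lemma.

\begin{lemma}\label{lm:solid}
Let $W$ be a finitely supported random element of $\cC$. If $V\in\cW$ satisfies $\|V_b\|_{(j)}\le\E\|W_b\|_{(j)}$ for all $b$ and $j$, then $(\E W+V)/4\in\cC$.
\end{lemma}

\begin{proof}
For a matrix mirror, replace each $W_b$ by the diagonal matrix of its ordered singular values, and take the expectation. The result $S$ lies in $\cC$ and has $\|S_b\|_{(j)}=\E\|W_b\|_{(j)}$. Applying (F4) in each block gives $V\in\cC$. The claim follows because $\cC$ also contains $0$ and $\E W$.

For a vector mirror, write $W=W^+-W^-$ in terms of positive and negative parts. Both $\E W^+$ and $-\E W^-$ lie in $\cC$. The vector $U=(\E W+V)/2$ satisfies $-\E W^-\le U\le\E W^+$ coordinatewise. So $U^+$ and $-U^-$ lie in $\cC$, and so does their midpoint $U/2$.
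\end{proof}

Let $H\subset\cH$ be the span of the entries of $\Phi$. It contains $T$ and has dimension at most $N^2$. Fix an orthonormal basis $(\varphi_a)$ of $H$, and put
$$\omega=\max\{1,w(T)\}\le\min\{20\sqrt m,2N\},\qquad\cZ=\Big\{z\in H:\ |z|=1,\ \sup_{h\in T}\ip zh>\delta\Big\}.$$
The key step is that every distribution on $\cZ$ is detected by a normalized feature map. If it were not, we could build points of $T$ that correlate too well with Gaussian noise.

\begin{lemma}\label{lm:key}
Let $\kappa=c_0\delta/(\omega\sqrt{\log N})$ for a small absolute constant $c_0>0$. For every finitely supported probability measure $\pi$ on $\cZ$, there is a normalized $\Lambda$ with entries in $H$, consisting of one block with at most $\min\{\beta,N\}$ rows and columns, such that
$$\pi\big(\|\Lambda[z]\|>\kappa\big)>\kappa^2/(2N).$$
\end{lemma}

\begin{proof}
Suppose that no such $\Lambda$ exists. For each $z$ in the support of $\pi$, choose $W(z)\in\cC$ whose predictor $h(z)$ satisfies $|h(z)|\le2$ and $\ip z{h(z)}>\delta$.

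\emph{Step 1: truncation.} Put $q_{bj}(z)=\|W_b(z)\|_{(j)}$ and $\bar q_{bj}=\E_zq_{bj}(z)$. There are at most $N$ pairs $(b,j)$. By Markov's inequality, the set
$$\Omega=\{z:\ q_{bj}(z)\le2N\bar q_{bj}\text{ for all }b,j\}$$
has $\pi(\Omega)\ge1/2$. Since $\|\Lambda[z]\|\le1$, every normalized $\Lambda$ of the stated shape satisfies
\begin{equation}\label{eq:test}
\E_z\big[\one_\Omega\,q_{bj}(z)\|\Lambda[z]\|\big]\le\kappa\bar q_{bj}+2N\bar q_{bj}\frac{\kappa^2}{2N}\le2\kappa\bar q_{bj}.
\end{equation}
A unit vector $u\in H$ is itself a normalized $1\times1$ feature map. So \eqref{eq:test} holds with $|\ip uz|$ in place of $\|\Lambda[z]\|$, and likewise
\begin{equation}\label{eq:second}
\E_z\ip uz^2\le2\kappa^2 .
\end{equation}
For a standard normal $g\in H$, define
$$V(g)=\E_z\big[\one_\Omega\ip gzW(z)\big]\in\cW .$$

\emph{Step 2: Ky Fan norms of $V(g)$.} Fix $(b,j)$. If $W_b(z)$ has singular values $s_1\ge s_2\ge\cdots$, split it as $A(z)+B(z)$, where the two parts have the same singular vectors and singular values $(s_i-s_j)_+$ and $\min\{s_i,s_j\}$. Then
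$$\|A(z)\|_1+j\|B(z)\|=q_{bj}(z).$$
Accordingly $V_b(g)=\sum_ag_aA_a+\sum_ag_aB_a$, with $A_a=\E_z[\one_\Omega z_aA(z)]$ and $B_a=\E_z[\one_\Omega z_aB(z)]$.

For the first sum, let $U(g)$ be the partial isometry in the polar decomposition of $\sum_ag_aA_a$, and put $\Lambda_a=\E_g[g_aU(g)]$. By Bessel's inequality, $\sum_a|\Lambda_av|^2\le\E|U(g)v|^2\le|v|^2$ for all $v$, and the same holds for the transposes. So $\Lambda=\sum_a\varphi_a\Lambda_a$ is normalized, and \eqref{eq:test} gives
$$\E_g\Big\|\sum_ag_aA_a\Big\|_1=\sum_a\ip{\Lambda_a}{A_a}=\E_z\big[\one_\Omega\ip{\Lambda[z]}{A(z)}\big]\le2\kappa\bar q_{bj}.$$

For the second sum, take a unit vector $v$ and vectors $\theta_a$ with $\sum_a|\theta_a|^2=1$. The single column $\Theta=\sum_a\varphi_a\theta_a$ is normalized, so
$$\sum_a\ip{\theta_a}{B_av}=\E_z\big[\one_\Omega\ip{\Theta[z]}{B(z)v}\big]\le2\kappa\bar q_{bj}/j .$$
Taking suprema gives $\|\sum_aB_a^TB_a\|^{1/2}\le2\kappa\bar q_{bj}/j$. The same argument bounds $\sum_aB_aB_a^T$. Now (F1) and $\|\cdot\|_{(j)}\le\min\{\|\cdot\|_1,j\|\cdot\|\}$ yield
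$$\E_g\|V_b(g)\|_{(j)}\le2\kappa\bar q_{bj}\big(1+\sqrt{2\log(2N)}\big).$$
Moreover, $g\mapsto\|V_b(g)\|_{(j)}$ is $2\kappa\bar q_{bj}$-Lipschitz, by the $1\times1$ case of \eqref{eq:test}.

\emph{Step 3: the predictor of $V(g)$.} This predictor is $\Gamma g$, where $\Gamma=\E_z[\one_\Omega h(z)z^T]$. By construction, $\tr\Gamma\ge\delta/2$. For any matrix $\Xi$ with $\|\Xi\|_F=1$, \eqref{eq:second} gives
$$\ip\Xi\Gamma\le2\big(\E_z|\Xi z|^2\big)^{1/2}\le3\kappa .$$
Hence $\|\Gamma\|_F\le3\kappa$. It follows that $\E|\Gamma g|^2\le9\kappa^2$, and that $\ip g{\Gamma g}$ has mean at least $\delta/2$ and standard deviation at most $5\kappa$.

\emph{Step 4: the contradiction.} Let $\lambda=C_1\kappa\sqrt{\log N}$ for a large absolute constant $C_1$. By Steps 2 and 3, Gaussian concentration and a union bound over $(b,j)$, the event
$$\mathcal E=\big\{|\Gamma g|\le\lambda\ \text{ and }\ \|V_b(g)\|_{(j)}\le\lambda\bar q_{bj}\text{ for all }b,j\big\}$$
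has probability at least $1/2$. By Lemma~\ref{lm:solid}, the vector $\frac14\big(\E_zh(z)+\one_{\mathcal E}\Gamma g/\lambda\big)$ is the predictor of a point of $\cC$. Its norm is at most $3/4$, so it lies in $T$. If $c_0$ is small enough that $\kappa\le\delta/40$, then
$$\omega\ge\frac{\E[\one_{\mathcal E}\ip g{\Gamma g}]}{4\lambda}\ge\frac{\delta/4-5\kappa}{4\lambda}\ge\frac\delta{32\lambda}=\frac\omega{32C_1c_0}.$$
This is false for $c_0<1/(32C_1)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:converse}]
Choose a $\kappa/2$-net of $\cZ$, contained in $\cZ$, with at most $(5/\kappa)^{N^2}$ points. Apply Lemma~\ref{lm:key} to the uniform measure on the net, delete the points at which the resulting block has norm above $\kappa$, and repeat. Each round deletes more than a fraction $\kappa^2/(2N)$ of the remaining points. None is left after $CN^3\kappa^{-2}\log(5/\kappa)$ rounds.

Let $\Lambda$ be the direct sum of the blocks found, with $\Lambda=0$ if $\cZ$ is empty. It is normalized and has block size $\beta$. Since $\omega\le2N$, it has size $(N/\delta)^C$. The map $z\mapsto\|\Lambda[z]\|$ is $1$-Lipschitz, so it is at least $\kappa/2$ on all of $\cZ$. As $T\subset2\B$, every unit vector $z\in H$ satisfies
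$$\sup_{h\in T}\ip zh\le\delta+\frac4\kappa\|\Lambda[z]\| .$$
Comparing support functions gives $T\subset\delta\B+R\,\cN(\Lambda)$ with $R=4/\kappa$. Finally, $K\subset\eps\B+T$.
\end{proof}

\subsection{From the Nuclear Norm to the $\ell_1$ Norm}

The square in Theorem~\ref{thm:square} comes from a packing bound. The weights $P^{-1/2}$ and $Q^{-1/2}$ in its proof are those of the pretty good measurement \cite{barnum,konig}.

\begin{lemma}\label{lm:packing}
Let $\Lambda$ be normalized of size $N_1$, and let $t>0$. Suppose that unit vectors $z_1,\dots,z_k\in\cH$ satisfy $\|\Lambda[z_i]\|\ge t$ for all $i$ and $|\ip{z_i}{z_j}|\le t^2/2$ for $i\ne j$. Then $k\le2N_1/t^2$.
\end{lemma}

\begin{proof}
Use an orthonormal basis of a subspace containing the $z_i$ and the entries of $\Lambda$. Choose unit vectors $u_i,v_i$ with $u_i^T\Lambda[z_i]v_i\ge t$, and put
$$P=\sum_iu_iu_i^T,\qquad Q=\sum_iv_iv_i^T,\qquad S_a=\sum_i(z_i)_a\,u_iv_i^T .$$
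Negative powers of $P$ and $Q$ are taken on their ranges. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
k^2t^2\le\Big(\sum_a\ip{\Lambda_a}{S_a}\Big)^2\le\sum_a\|P^{1/4}\Lambda_aQ^{1/4}\|_F^2\;\sum_a\|P^{-1/4}S_aQ^{-1/4}\|_F^2 .
\end{equation}
The first factor equals
$$\sum_a\ip{P^{1/2}\Lambda_a}{\Lambda_aQ^{1/2}}\le\frac12\sum_a\big(\tr P\Lambda_a\Lambda_a^T+\tr Q\Lambda_a^T\Lambda_a\big)\le k .$$
The second factor equals $\sum_{i,j}\ip{z_i}{z_j}U_{ij}V_{ij}$, where $U_{ij}=u_i^TP^{-1/2}u_j$ and $V_{ij}=v_i^TQ^{-1/2}v_j$. We have
$$\sum_{i,j}U_{ij}^2=\tr P=k,\qquad\sum_iU_{ii}^2\le\sum_iu_i^TP^{-1}u_i=\operatorname{rank}P\le N_1,$$
and the same bounds hold for $V$. So the diagonal terms contribute at most $N_1$, and the others at most $kt^2/2$. Now \eqref{eq:cs} gives $kt^2\le N_1+kt^2/2$.
\end{proof}

As in the theory of statistical query dimension \cite{blum}, a maximal nearly orthogonal family then serves as a dictionary.

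\begin{lemma}\label{lm:dictionary}
Let $\Lambda$ be normalized, of size $N_1$ and block size $\beta$. For $R\ge1$ and $\delta\in(0,1]$, there is a normalized $\Lambda'$ of block size $1$ and size $(N_1R/\delta)^C$ with
$$R\,\cN(\Lambda)\cap2\B\subset\delta\B+R'\cN(\Lambda'),\qquad R'=\min\{4R^2/\delta^2,\ R\sqrt\beta\}.$$
The entries of $\Lambda'$ lie in the span of those of $\Lambda$.
\end{lemma}

\begin{proof}
Work in that span. Take a maximal family $z_1,\dots,z_k$ as in Lemma~\ref{lm:packing} with $t=\delta/R$, and let $\Lambda'=\diag(z_i)$. By maximality, each unit vector $z$ has either $R\|\Lambda[z]\|<\delta$ or $\|\Lambda'[z]\|=\max_i|\ip z{z_i}|>t^2/2$. In both cases,
$$\min\{R\|\Lambda[z]\|,2\}\le\delta+4t^{-2}\|\Lambda'[z]\| .$$
Comparing support functions proves the inclusion with radius $4R^2/\delta^2$.

For the radius $R\sqrt\beta$, let $\Lambda'$ list instead the nonzero entries of $\Lambda$, scaled to unit norm. The nuclear ball of $\cW$ is the convex hull of the matrices $uv^T$ supported in one block, with $|u|=|v|=1$. In block $b$, the predictor of $uv^T$ is a combination of the new features with $\ell_1$ weight
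$$\sum_{i,j}|u_i||v_j|\,\big|(\Lambda_b)_{ij}\big|\le\big(\E\|\Lambda_b(x)\|_F^2\big)^{1/2}\le\sqrt\beta .\qedhere$$
\end{proof}

\subsection{From Norm Bounds to Learning}

The two lemmas of this subsection use standard methods. In both we assume
\begin{equation}\label{eq:approx}
K\subset\eps\B+R\,\cN(\Lambda),\qquad R\ge1,\quad0<\eps\le1,
\end{equation}
with $\Lambda$ normalized of size $N_1$. An interpolator must also fit the approximation error, so in the first lemma we add features that provide a quotient property in the sense of \cite{wojtaszczyk}.

\begin{lemma}\label{lm:interp}
For Gaussian measurements, adding $1\times1$ blocks to $\Lambda$ gives a Schatten model of size $(N_1R/\eps)^C$ that $C\eps$-learns $K$ by interpolation from at most $CR^2\eps^{-2}\log(N_1R/\eps)$ samples.
\end{lemma}

\begin{proof}
Let $s=\lceil\log(N_1R/\eps)\rceil$, $k=\lceil R^2/\eps^2\rceil$ and $m=sk$. If $D\le25m$, add the $D$ coordinates as features and take $D$ samples. Almost surely, every interpolator then predicts $f$ exactly.

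Otherwise, take $m$ samples and split the first $25m$ coordinates into $25k$ groups of size $s$. For each group, add the features $\ip ax$, where $a$ ranges over a $\frac12$-net of the unit sphere of the group. The net has at most $5^s$ points, and its convex hull contains the ball of radius $\frac12$. The resulting map $\Phi$ is normalized, and its size $N_2$ satisfies $\log N_2\le Cs$.

Write $f=h+\zeta$ with $h\in R\,\cN(\Lambda)$ and $|\zeta|\le\eps$, and let $X$ be the sample matrix. By Markov's inequality and (F3), with probability at least $0.9$ we have $|X\zeta|\le4\eps\sqrt m$ and the first $25m$ columns of $X$ have $m$-th singular value at least $\sqrt m$. Then $X\zeta=X\zeta'$ for some $\zeta'$ supported on those coordinates, with $|\zeta'|\le4\eps$. The added features represent $\zeta'$ with $\ell_1$ weight at most $2\sqrt{25k}\,|\zeta'|\le40\eps\sqrt k$. So there is an interpolator of nuclear norm at most $41\eps\sqrt k$, and
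$$\|W_*\|_1\le N_2^{1-1/p}\|W_*\|_p\le41e\,\eps\sqrt k .$$
Thus $u=h_{W_*}-h$ lies in $S=C\eps\sqrt k\,\cN(\Phi)$, and $w(S)\le C\eps\sqrt m$ by (F1). Since $Xu=X\zeta$, (F3) gives $|u|\le C\eps$ outside a further event of probability $0.1$. Hence $|h_{W_*}-f|\le C\eps$.
\end{proof}

The second lemma is an analysis of matrix exponentiated gradient \cite{tsuda,hazan}.

\begin{lemma}\label{lm:stream}
For any $\mu$, there are a model on the parameter space of $\Lambda$ and a step size satisfying Assumptions~\ref{ass:pass} with the absolute loss such that, for $f\in K$ and $m\ge6R^2\eps^{-2}\log(2N_1)$,
$$\frac1m\sum_{t=0}^{m-1}\E\,|h_{W_t}(x)-f(x)|\le3\eps .$$
All iterates satisfy $\|W_t\|_1\le R$. If $\|\Lambda(x)\|\le R/\eps$ for all $x$, the feature map is $\Lambda$ itself.
\end{lemma}

\begin{proof}
Obtain $\Phi(x)$ from $\Lambda(x)$ by setting the singular values above $R/\eps$ to zero. Then $\Phi$ is normalized, and for unit vectors $u,v$,
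$$\E|u^T(\Lambda-\Phi)v|\le\frac\eps R\,\E\big[|\Lambda^Tu|\,|\Lambda v|\big]\le\frac\eps R .$$
By \eqref{eq:approx}, some $W^\circ$ with $\|W^\circ\|_1\le R$ therefore has $\E|h_{W^\circ}(x)-f(x)|\le2\eps$, where predictors now refer to $\Phi$.

Let $\cD(Y)=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$, a symmetric matrix of order $d\le2N_1$. Set
$$\psi^*(Y)=R\log\big(d^{-1}\tr e^{\cD(Y)}\big),\qquad\eta=\eps/(4R).$$
This function is smooth, convex, orthogonally invariant, $R$-Lipschitz in the operator norm, and has minimum value $0$ at $Y=0$. So its conjugate $\psi$ is a matrix mirror, and a vector mirror if $\beta=1$. Also $W_t=\nabla\psi^*(Y_t)$ has nuclear norm at most $R$.

Put $\rho=e^{\cD(Y)}/\tr e^{\cD(Y)}$. For $|s|\le4\eta$ we have $\|s\Phi\|\le1$. The Golden--Thompson inequality and the bound $e^a\le1+a+a^2$ on $[-1,1]$ give
\begin{equation}\label{eq:gt}
\psi^*(Y+s\Phi)\le\psi^*(Y)+s\ip{\nabla\psi^*(Y)}\Phi+Rs^2\tr\rho\,\cD(\Phi)^2 .
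\end{equation}
Since $\E\,\cD(\Phi)^2\preceq I$ and $2R\le1/\eta$, this proves \eqref{eq:stable}. Summing \eqref{eq:gt} along the run and using $\psi^*(Y_m)\ge\ip{Y_m}{W^\circ}-R\log d$, we get
$$\frac1m\sum_{t=1}^m\E\,e_t\big(h_{W_{t-1}}(x_t)-h_{W^\circ}(x_t)\big)\le\frac{R\log d}{\eta m}+R\eta\le\eps .$$
As $e_t$ is the sign of $h_{W_{t-1}}(x_t)-f(x_t)$, the $t$-th term is at least $\E|h_{W_{t-1}}(x)-f(x)|-2\eps$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:square}, \ref{thm:converse} and \ref{thm:pass}(1)]
Apply \eqref{eq:converse} with $\delta=\eps$. This gives $K\subset2\eps\B+R\,\cN(\Lambda)$, with $R^2\le Cm\eps^{-2}\log N$ and $R\le(N/\eps)^C$. Lemma~\ref{lm:interp} now proves the last statement of Theorem~\ref{thm:converse}.

Since $\eps\le1/4$, the approximating points lie in $2\B$. Lemma~\ref{lm:dictionary} with $\delta=\eps$ gives $K\subset3\eps\B+R'\cN(\Lambda')$, where $\Lambda'$ has block size $1$ and size $(N/\eps)^C$, and
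$$R'^2\le C\,m\min\{m,\beta\}\,\eps^{-8}\log^2N,\qquad R'\le(N/\eps)^C .$$
Theorem~\ref{thm:square} follows from Lemma~\ref{lm:interp}, and Theorem~\ref{thm:pass}(1) from Lemma~\ref{lm:stream}.
\end{proof}

\subsection{Low-Rank Matrices}

Let $(\varphi_{ij})_{i,j\le n}$ be the orthonormal basis of $\cH$ formed by the matrix units, multiplied by $n$ in the case of matrix completion. For independent uniform $u_l,v_l\in\{\pm1\}^n$, put
$$F=\sum_{i,j}\sum_{l=1}^ru_{li}v_{lj}\,\varphi_{ij},\qquad\beta'=\min\{\beta,n\}.$$
The next bound iterates the matrix Khintchine inequality, a device that goes back to \cite{haagerup}.

\begin{lemma}\label{lm:chaos}
If $\Lambda$ is normalized, of size $N_1$ and block size $\beta$, then
$$\E\|\Lambda[F]\|\le C\log(nN_1)\sqrt{\max\{r,\beta'\}} .$$
\end{lemma}

\begin{proof}
Let $\Lambda_{ij}=\Lambda[\varphi_{ij}]$ and $A_{li}=\sum_jv_{lj}\Lambda_{ij}$, so that $\Lambda[F]=\sum_{l,i}u_{li}A_{li}$. By (F1),
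$$\E_u\|\Lambda[F]\|\le C\sqrt{\log N_1}\,\big(\|A_{\rm row}\|+\|A_{\rm col}\|\big),$$
where $A_{\rm row}$ and $A_{\rm col}$ are the block row and block column formed by the $A_{li}$. With $\mathbf e_{li}$ the standard basis of $\R^{rn}$, we have
$$A_{\rm row}=\sum_{l,j}v_{lj}B_{lj},\qquad B_{lj}=\sum_i\mathbf e_{li}^T\otimes\Lambda_{ij}.$$
Writing $S_j=[\Lambda_{1j}\ \cdots\ \Lambda_{nj}]$, we find
$$\sum_{l,j}B_{lj}B_{lj}^T=r\sum_{i,j}\Lambda_{ij}\Lambda_{ij}^T\preceq rI,\qquad\sum_{l,j}B_{lj}^TB_{lj}=I_r\otimes\sum_jS_j^TS_j .$$
Each $S_j$ has norm at most $1$, so $\sum_jS_j^TS_j$ has norm at most $n$. This matrix is also a direct sum over the blocks $b$ of $\Lambda$, and the summand for $b$ has trace $\E\|\Lambda_b(x)\|_F^2\le\beta$. Its norm is therefore at most $\beta'$. By (F1), $\E\|A_{\rm row}\|\le C\sqrt{\log(nN_1)\max\{r,\beta'\}}$. Transposing $\Lambda$ gives the same bound for $A_{\rm col}$.
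\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowrank}]
Apply \eqref{eq:converse} with $\delta=(1-\eps)/2$. If $F\ne0$, then $F/|F|\in K_r$, and pairing the inclusion with $F$ gives
$$|F|\le(1-\delta)|F|+R\|\Lambda[F]\| .$$
Each coordinate of $F$ is a sum of $r$ independent signs, so $\E|F|\ge cn\sqrt r$ by the inequalities of Jensen and Khintchine. Taking expectations and using Lemma~\ref{lm:chaos},
$$\frac{Cm\log N}{\delta^2}\ge R^2\ge\frac{c\,\delta^2n^2r}{\max\{r,\beta'\}\log^2(nN/\delta)}=\frac{c\,\delta^2m_*}{\log^2(nN/\delta)} .$$
This is the lower bound.

For the upper bound, cut $x\in\R^{n\times n}$ into at most $(2n/\beta')^2$ tiles $x_b$, each with at most $\beta'$ rows and columns. The map $\Lambda(x)=\diag(x_b)/\sqrt{\beta'}$ is normalized. A target $f\in K_r$ with tiles $f_b$ is the predictor of $W=\sqrt{\beta'}\diag(f_b)$, and
$$\|W\|_1\le\sqrt{\beta'\min\{r,\beta'\}}\sum_b\|f_b\|_F\le2\sqrt{m_*} .$$
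Apply Lemma~\ref{lm:interp} with $R=2\sqrt{m_*}$ and with $\eps/C$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}(2)]
For $r=1$, the function $F/|F|$ is a rank-one sign matrix. The lower bound just proved used only \eqref{eq:converse}, so it applies here with $\beta=1$.

For the upper bound, let $\Lambda(i,j)$ be $\sqrt n$ times the $(i,j)$ matrix unit. This map is normalized and $K\subset\sqrt n\,\cN(\Lambda)$. Apply Lemma~\ref{lm:stream} with $R=\sqrt n$ and with $\eps^2/12$ in place of $\eps$. The feature map is $\Lambda$ itself, so $|h_{W_t}|=\|W_t\|_F/\sqrt n\le1$. Since $f$ takes the values $\pm1$,
$$|h_{W_t}-f|^2\le2\ip f{f-h_{W_t}}\le2\,\E_x|h_{W_t}(x)-f(x)| .$$
After $C\eps^{-4}n\log n$ steps, the average of $|h_{W_t}-f|^2$ therefore has expectation at most $\eps^2/2$. By Markov's inequality, with probability at least $1/2$ some iterate has error at most $\eps$.
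\end{proof}

\section{Conclusion}

Compared with vector SMD on polynomially many features, a matrix mirror can reduce the sample complexity to its square root and, up to logarithms, no further. Rank-one sensing and one-pass rank-one completion achieve the full reduction. Once the features may be changed, the Schatten mirror with $p$ near $1$, of the kind used in \cite{source}, needs essentially no more Gaussian samples than any other spectral mirror.

Several questions remain open. The simulating features are shown to exist, but we give no efficient way to compute them, and we have not optimized the powers of $\log N$ and $1/\eps$. Matrix mirrors are started at zero, because a general initialization breaks the symmetry used in Lemma~\ref{lm:solid}. Finally, for non-Gaussian inputs our results concern one pass with a stable step size, and do not cover the interpolating limit.

\end{document}
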